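# The complexity of deautoconvolution for nonnegative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of globally minimizing Csiszár's $I$-divergence between nonnegative data of unit mass and the autoconvolution of a nonnegative function on a box of side $N$, in fixed dimension $d$. We give a multiplicative algorithm that comes within $\varepsilon$ of the global minimum, for all data, in time $N^{O(\varepsilon^{-3}\ln N)}$. A trivial estimate, made of spikes and a folded copy of the data, always has divergence at most $(d+1)\ln2$. Assuming the exponential time hypothesis, improving on this value by any constant takes worst-case time $N^{(\ln N)^{1-o(1)}}$. This holds even for data within divergence $\exp(-N^{1-\gamma})$ of an exact autoconvolution, for any fixed $\gamma\in(0,1)$. At divergence $\exp(-N^{1+\gamma})$, polynomial time suffices. We also show that minimization to accuracy $N^{-\gamma}$ is NP-hard.

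## 1. Introduction

This paper concerns the recovery of a nonnegative function from a noisy measurement of its autoconvolution. Choi and Lanterman [1] posed this task as the minimization of an $I$-divergence and derived a multiplicative iteration for it. They left open whether the iteration can be trapped away from the global minimum, and how it responds to noise. Behind both questions lies a more basic one: can any efficient method be guaranteed to fit noisy autoconvolution data?

We answer this question in the worst case, for normalized data on a box of side $N$ in fixed dimension $d$. Let $I^*$ be the minimum divergence and fix $\gamma\in(0,1)$. We always have $0\le I^*\le(d+1)\ln2$, and we prove the following.

- A lifted multiplicative iteration finds an estimate with divergence at most $I^*+\varepsilon$ in time $N^{O(\varepsilon^{-3}\ln N)}$ (Theorem 1).
- Under the exponential time hypothesis (ETH), time $N^{(\ln N)^{1-o(1)}}$ is needed merely to distinguish $I^*\le\exp(-N^{1-\gamma})$ from $I^*\ge(d+1)\ln2-\varepsilon$ (Theorem 2).
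- Distinguishing $I^*\le\exp(-N^{1-\gamma})$ from $I^*\ge N^{-\gamma}$ is NP-hard (Theorem 3).
- If $I^*\le\exp(-N^{1+\gamma})$, the input can be recovered to exponentially small error in polynomial time (Theorem 4).

Theorem 2 is the main result, and its gap is the entire range of $I^*$. Together with Theorem 1, it shows that under ETH every fixed additive accuracy below $(d+1)\ln2$ costs time $N^{(\ln N)^{1+o(1)}}$.

### *1.1. Background*

Finesso and Spreij [2] interpreted the iteration of [1] as an alternating minimization in the sense of Csiszár and Tusnády [3]. They studied its limit points and reported numerical evidence of multiple local minima. Neither [1] nor [2] bounds the gap to the global minimum.

Bausch and Cubitt [4] proved that exact divisibility of a distribution can be decided in polynomial time. They also placed a weak-membership variant in P, in which either answer is accepted if a distribution of the corresponding kind lies near the input. By Theorem 3, deciding whether a divisible distribution lies within a given tolerance is nevertheless NP-hard. Abboud *et al.* [5] proved that recognizing sumsets $A+A$ is NP-complete and asked about approximation. Their problem concerns supports only. Here the weights must be matched as well, which makes the exact problem easy.

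We borrow several ideas. Conditioning to remove correlations comes from the analysis of convex hierarchies [6, 7, 8]. Our convergence argument follows [3] and Cover [9]. Quasi-polynomial lower bounds from birthday collisions are due to Aaronson *et al.* [10]; see also [11]. Sidon sets are used in [5], and sign choices constrained by nonnegativity are used for matrix roots in [4]. Near-ambiguities caused by separated frequency bands are familiar in phase retrieval [12]. Sums that conceal their summands are studied in cryptography as additive randomized encodings [13].

### *1.2. Motivation*

An exact autoconvolution determines the Fourier transform of the input up to sign, and analyticity ties the signs together. A very small perturbation can release the signs on separated bands. They are then restricted only by nonnegativity, and we use this restriction to encode a Boolean formula.

Two difficulties arise. The data must be computable without knowing a satisfying assignment. Also, when no such assignment exists, every nonnegative estimate must fit poorly, including estimates that bear no resemblance to the intended encoding.

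### *1.3. Organization*

Section 2 fixes notation and introduces the trivial estimate. Section 3 describes the algorithm, and Section 4 proves its properties. Section 5 constructs the hard data, which Section 6 analyses. Section 7 proves the lower bounds and locates the noise threshold. Section 8 concludes.

## 2. Problem statement

Fix $d\ge1$. For $N\ge2$, let $\mathcal N=\{0,\dots,N-1\}^d$ and $\mathcal M=\mathcal N+\mathcal N$. For nonnegative functions on a finite set, put

$$I(y\|\hat y)=\sum_m\Big\{y(m)\ln\frac{y(m)}{\hat y(m)}+\hat y(m)-y(m)\Big\}.\tag{1}$$

Given data $y$ on $\mathcal M$, a minimizer of $I(y\|x*x)$ over $x\ge0$ on $\mathcal N$ has mass $\|y\|_1^{1/2}$ [1, 2]. After rescaling, we may therefore take $y$ and $x$ to be probability vectors. Define

$$I^*(y)=\min_x I(y\|x*x).\tag{2}$$

The iteration of [1] is

$$x^{(k+1)}(n)=x^{(k)}(n)\sum_m x^{(k)}(m-n)\frac{y(m)}{(x^{(k)}*x^{(k)})(m)}.\tag{3}$$

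Algorithms are deterministic, and data are rational with bit length polynomial in $N$. ETH implies that satisfiability of 3SAT formulas with $e$ clauses cannot be decided in time $2^{o(e)}$ [14].

We write $H$ for entropy, $H_2$ for binary entropy and $\mathrm{MI}$ for mutual information. We freely use the chain rule, data processing and Pinsker's inequality [15]. In particular, for probability laws $Q,Q'$ and any event $A$,

$$I(Q\|Q')\ge Q(A)\ln\frac1{Q'(A)}-H_2(Q(A)).\tag{4}$$

The first lemma is a version of the reference-point device of holography.

**Lemma 1. (Spike Estimate)**
*For every $f\ge0$ on $\mathcal M$ there is an explicit $Sf\ge0$ on $\mathcal N$ with*

$$Sf*Sf\ge f,\qquad \|Sf\|_1=(2^{d+1}\|f\|_1)^{1/2}.$$

*In particular, $I^*(y)\le(d+1)\ln2$.*

*Proof.* Assume $f\ne0$. Write each $m\in\mathcal M$ as $a(m)+b(m)$, where $a(m)$ is a corner of $\mathcal N$ and $b(m)\in\mathcal N$. Let $u$ be uniform on the $2^d$ corners, and let $f^\flat$ be the image of $f/\|f\|_1$ under $b$. Then $u*f^\flat\ge2^{-d}f/\|f\|_1$, so we may take

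$$Sf=(2^{d-1}\|f\|_1)^{1/2}(u+f^\flat).$$

Finally, if $z*z\ge y$, then $z/\|z\|_1$ has divergence at most $2\ln\|z\|_1$. □

The lemma also repairs estimates. For any $x\ge0$,

$$z=x+S\big((f-x*x)_+\big)\quad\text{satisfies}\quad z*z\ge f.\tag{5}$$

## 3. Lifted deautoconvolution algorithm

We replace $x$ by a symmetric probability law $\mu$ on $\mathcal N^{t+2}$. Write a point of this space as $(n_1,n_2,h)$ with $h\in\mathcal N^t$. Let $\hat y_h$ be the conditional law of $n_1+n_2$ given $h$. Define

$$J(\mu)=-\ln\sum_h\mu(h)e^{-I(y\|\hat y_h)},\qquad r_\mu(n_1,n_2,h)=e^{J(\mu)-I(y\|\hat y_h)}\frac{y(n_1+n_2)}{\hat y_h(n_1+n_2)},\tag{6}$$

with $r_\mu=0$ where $y(n_1+n_2)=0$. Let $\operatorname{Sym}$ denote averaging over permutations of the $t+2$ coordinates. The iteration is

$$\mu^{(k+1)}=\operatorname{Sym}Q^{(k)},\qquad Q^{(k)}=\mu^{(k)}r_{\mu^{(k)}}.\tag{7}$$

If $t=0$ and symmetrization is replaced by taking the product of the two marginals, this becomes (3).

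Given $0<\varepsilon\le1$, the algorithm proceeds as follows.

(i) Set $\beta=\varepsilon/4$ and $t=\lceil2^{d+3}\beta^{-3}\ln|\mathcal N|\rceil$.

(ii) Starting from the uniform law, run (7) for $\lceil(t+2)\beta^{-1}\ln|\mathcal N|\rceil$ steps.

(iii) For each $0\le s\le t$ and $g\in\mathcal N^s$, condition the final law on $h$ beginning with $g$. Let $x_g$ and $\hat y_g$ be the resulting laws of $n_1$ and $n_1+n_2$. Form $z_g$ from (5) with $x=(1+\beta)^{1/2}x_g$ and $f=\hat y_g$.

(iv) Normalize each $z_g$ and return the one of least divergence.

## 4. Properties of the lifted algorithm

Let $\mathcal Q$ be the set of laws on $\mathcal N^{t+2}$ under which $n_1+n_2$ has law $y$ and is independent of $h$.

**Property 1. (Positivity and Total Intensity)**
*Each $\mu^{(k)}$ is a symmetric probability law, and $Q^{(k)}\in\mathcal Q$. Both are positive wherever $y(n_1+n_2)>0$.*

*Proof.* Suppose the assertions about $\mu^{(k)}$ hold. Then every $I(y\|\hat y_h)$ is finite, so the multiplier is positive wherever $y(n_1+n_2)>0$. The $Q^{(k)}$-mass of a given $h$ together with the sum $m$ is

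$$\mu^{(k)}(h)\,e^{J(\mu^{(k)})-I(y\|\hat y_h)}\,y(m).$$

This is a product of two probability vectors. The claim follows by induction. □

**Property 2. (Monotonicity)**
*For every $k$, $J(\mu^{(k+1)})\le J(\mu^{(k)})$.*

*Proof.* Under any $Q\in\mathcal Q$, the mean of $\ln r_{\mu^{(k)}}$ is $J(\mu^{(k)})$. Hence

$$I(Q\|\mu^{(k)})=I(Q\|Q^{(k)})+J(\mu^{(k)}).\tag{8}$$

For symmetric $\mu$ we also have

$$I(Q\|\mu)=I(Q\|\operatorname{Sym}Q)+I(\operatorname{Sym}Q\|\mu).\tag{9}$$

Thus $J(\mu^{(k+1)})\le I(Q^{(k)}\|\mu^{(k+1)})\le I(Q^{(k)}\|\mu^{(k)})=J(\mu^{(k)})$. □

**Property 3. (Global Rate)**
*For every $k$,*

$$J(\mu^{(k)})\le I^*(y)+\frac{(t+2)\ln|\mathcal N|}{k+1}.$$

*Proof.* Let $x$ attain (2), and put

$$Q=x^{\otimes(t+2)}\,\frac{y(n_1+n_2)}{(x*x)(n_1+n_2)}\in\mathcal Q,\qquad \bar Q=\operatorname{Sym}Q.$$

By (9), $I(Q\|\bar Q)\le I(Q\|x^{\otimes(t+2)})=I^*(y)$. Data processing gives $I(Q\|Q^{(k)})\ge I(\bar Q\|\mu^{(k+1)})$. Combining these with (8) and (9),

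$$J(\mu^{(k)})\le I^*(y)+I(\bar Q\|\mu^{(k)})-I(\bar Q\|\mu^{(k+1)}).$$

Sum over the iterations, and use Property 2 and $I(\bar Q\|\mu^{(0)})\le(t+2)\ln|\mathcal N|$. □

**Theorem 1. (Global Minimization)**
*For all data $y$ and $0<\varepsilon\le1$, the algorithm returns $\hat x$ with $I(y\|\hat x*\hat x)\le I^*(y)+\varepsilon$, using $N^{O(\varepsilon^{-3}\ln N)}$ operations.*

*Proof.* Let $\mu$ be the final law, and let $g_s$ denote the first $s$ entries of $h$. By symmetry and the chain rule,

$$\sum_{s=0}^t\mathrm{MI}(n_1;n_2\mid g_s)=\mathrm{MI}(n_1;n_2,h)\le\ln|\mathcal N|.$$

For some $s$, data processing therefore gives, with $g=g_s$,

$$\mathbb E\,I(\hat y_g\|x_g*x_g)\le2^{-d-3}\beta^3.\tag{10}$$

If $a>(1+\beta)b$, then

$$a\ln(a/b)-a+b\ge\frac{(a-b)^2}{2a}\ge\frac{\beta(a-b)}4.$$

Hence the residual repaired in step (iii) has mass at most $4\beta^{-1}I(\hat y_g\|x_g*x_g)$. Lemma 1, (10) and Minkowski's inequality give

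$$\big(\mathbb E\|z_g\|_1^2\big)^{1/2}\le(1+\beta)^{1/2}+\beta\le1+3\beta/2.$$

On probability vectors, $f\mapsto e^{-I(y\|f)}$ is a multiple of a weighted geometric mean, so it is concave. Since $z_g*z_g\ge\hat y_g$,

$$e^{-J(\mu)}\le\mathbb E\,e^{-I(y\|\hat y_g)}\le e^{-I(y\|\hat x*\hat x)}\,\mathbb E\|z_g\|_1^2.$$

Thus $I(y\|\hat x*\hat x)\le J(\mu)+3\beta\le I^*(y)+4\beta$ by Property 3. Every step takes a number of operations polynomial in $|\mathcal N|^{t+2}$. □

Finite precision does not change the order of this cost. Iteration (7) uses sums, products, quotients and geometric means of positive numbers. Each step multiplies a logarithmic error by at most four, so polynomially many digits suffice.

## 5. Construction of hard data

We use the near-linear PCP theorem [16], together with the standard reduction to bounded occurrence [17], in the following form. There are absolute constants $a_0>0$, $\Delta_0$ and $c_0$, and a polynomial-time transformation of 3SAT formulas, with these properties.

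- A formula with $e$ clauses becomes one with between $e$ and $O(e(\ln e)^{c_0})$ clauses.
- Each new clause has three distinct variables, and each variable occurs in between one and $\Delta_0$ clauses.
- A satisfiable formula remains satisfiable. Otherwise, every assignment violates at least a fraction $a_0$ of the new clauses.

In the last case we call the new formula *far from satisfiable*.

Let the new formula have $\nu$ variables. An assignment $w\in\{\pm1\}^\nu$ satisfies a clause $C$ if $s_{C,i}w_i=1$ for some $i\in C$, where $s_{C,i}$ is the sign of the literal.

### *5.1. Blocks*

Each variable receives two angles. A *frequency* is a vector $\xi=(\xi_1,\dots,\xi_\nu)\in(\mathbb Z^2)^\nu$. Let $\alpha_i$ and $\alpha_i'$ be the two unit frequencies of variable $i$. Put

$$\chi_w(\xi)=\prod_{i:\ \xi_i=(j,j)\text{ for some }j}w_i^{\,j}.$$

This sign is multiplicative over disjoint sets of variables, and $\chi_w(j\xi)=\chi_w(\xi)^j$.

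Let $\Xi_C$ be the set of frequencies supported on the variables of $C$ whose entries have modulus below $100$. It has $199^6$ elements. Set $D=300\cdot199^6$.

A *block* $b$ consists of a set of variables and an even coefficient function $c_b$ with $c_b(0)=1$. There are two kinds.

- Each clause $C$ gives a block on its three variables. For $i\in C$, it has $c_C(\pm\alpha_i)=c_C(\pm\alpha_i')=1/15$ and $c_C(\pm(\alpha_i+\alpha_i'))=s_{C,i}/15$.
- Each nonzero $\xi\in\bigcup_C\Xi_C$ gives a *ridge block* $[\xi]$ on the variables where $\xi_i\neq0$. It has $c_{[\xi]}(j\xi)=1-|j|/D$ for $|j|<D$.

All other coefficients vanish. Let $F_b$ be the set of frequencies supported on the variables of $b$ whose entries have modulus below $100D$. Define

$$\psi_{b,w}(\theta)=\sum_{\xi\in F_b}c_b(\xi)\chi_w(\xi)e^{\mathrm i\xi\cdot\theta}.\tag{11}$$

Let $B$ be the number of blocks. It lies between one and $199^6$ times the number of clauses. Two blocks *meet* if they share a variable. Each block meets at most $\Delta$ blocks, and both $\Delta$ and $\max_b|F_b|$ are bounded by absolute constants.

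A *profile* $p$ assigns to each block a probability measure $p_b$ on its angles. Write $\hat p_b(\xi)=\int e^{\mathrm i\xi\cdot\theta}dp_b$. A *test* is a triple $(b,b',\xi)$ with $0\ne\xi\in F_b\cap F_{b'}$. There are $O(B)$ tests. Put

$$\operatorname{err}(p,p')=\frac1B\sum_{(b,b',\xi)}\big|\hat p_b(\xi)\hat p'_{b'}(\xi)-c_b(\xi)c_{b'}(\xi)\big|.\tag{12}$$

**Lemma 2. (Nonnegativity Encodes the Clauses)**
*(a) The function $\psi_{b,w}$ is nonnegative if $b$ is a ridge block or a clause satisfied by $w$.*

*(b) There is an absolute $\eta>0$ such that, if the formula is far from satisfiable, then $\operatorname{err}(p,p')\ge\eta$ for all profiles $p,p'$.*

*Proof.* (a) For a ridge block, (11) is a Fejér kernel evaluated at $\xi\cdot\theta$ or $\xi\cdot\theta+\pi$. For a clause it equals

$$1+\frac2{15}\sum_{i\in C}\big[\cos\theta_i+\cos\theta_i'+s_{C,i}w_i\cos(\theta_i+\theta_i')\big].$$

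Every bracket is at least $-3$. For a true literal, the bracket equals $\frac12(|1+e^{\mathrm i\theta_i}+e^{-\mathrm i\theta_i'}|^2-3)\ge-3/2$. The sum is therefore at least $-15/2$.

(b) For each ridge block, choose a phase $\phi(\xi)$ with $\hat p'_{[\xi]}(\xi)=|\hat p'_{[\xi]}(\xi)|e^{-\mathrm i\phi(\xi)}$. Set $w_i=1$ if

$$\cos\big(\phi(\alpha_i+\alpha_i')-\phi(\alpha_i)-\phi(\alpha_i')\big)\ge0,$$

and $w_i=-1$ otherwise.

Let $C$ be violated by $w$. Suppose that, for every nonzero $\xi\in\Xi_C$, the tests $([\xi],[\xi],\xi)$ and $(C,[\xi],\xi)$ both have error at most $1/D$. The first gives $|\hat p'_{[\xi]}(\xi)|\ge1-3/D$. The second then gives

$$|\hat p_C(\xi)-c_C(\xi)e^{\mathrm i\phi(\xi)}|\le5/D.\tag{13}$$

For $i\in C$, put $\phi_1=\phi(\alpha_i)$ and $\phi_2=\phi(\alpha_i')$, and define $\phi_3$ by $e^{\mathrm i\phi_3}=s_{C,i}e^{\mathrm i\phi(\alpha_i+\alpha_i')}$. The literal is false, so $\phi_3-\phi_1-\phi_2\equiv\pi+3a$ modulo $2\pi$ for some $|a|\le\pi/6$. Choose angles with $\phi_1-\theta_i=\phi_2-\theta_i'=\pi-a$. Then

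$$\cos(\phi_1-\theta_i)=\cos(\phi_2-\theta_i')=\cos(\phi_3-\theta_i-\theta_i')=-\cos a\le-\sqrt3/2.$$

Integrate against $p_C$ the product of six Fejér kernels, each with coefficients $1-|j|/100$, centred at the chosen angles. The integral is nonnegative. By (13), it is at most

$$1-\frac2{15}\cdot9\cdot(0.99)^2\frac{\sqrt3}2+\frac{5\cdot199^6}D<-0.018+\frac1{60}<0.$$

This contradiction shows that each violated clause has a test with error above $1/D$. A test arises in this way from at most $\Delta_0$ clauses. We may take $\eta=a_0/(199^6D\Delta_0)$. □

### *5.2. Data on a cyclic group*

Let $\ell$ and $\kappa$ be positive integers, to be chosen later. Put

$$L=4^{\kappa+2},\qquad\mathcal P=\{4^j,\ L-4^j:1\le j\le\kappa\}.$$

An *index* $\omega$ consists of a list of $\ell$ blocks and a position $\operatorname{pos}\omega\in\mathcal P^d$. Let $\Omega$ be the set of indices. An entry of the list is *active* if it meets no other entry. Let $F_\omega$ be the direct sum of the sets $F_b$ over the active entries, and let $c_\omega$ be the product of their coefficient functions.

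If a prime exceeds $(2n+1)^k$, one can choose $n$ residues having no nontrivial integer relation of $\ell_1$ norm at most $k$. Indeed, choose them successively. There are at most $(2n+1)^k$ relations, and each excludes one value of the last residue it involves. This takes time polynomial in the prime.

We thus obtain distinct odd primes $P,M$ and residues

- $\sigma(\omega)\in\mathbb Z_P$, for $\omega\in\Omega$, with no relation of norm at most $8$;
- $\lambda\in\mathbb Z_M^{2\nu}$, with no relation of norm at most $1200D\ell$.

Put $G=PM$ and $\Sigma=\sigma(\Omega)$, and identify $\mathbb Z_G$ with $\mathbb Z_P\times\mathbb Z_M$. By Bertrand's postulate we can arrange that, for fixed $d$ and $\kappa$,

$$\ln G=\Theta(\ell\ln B).\tag{14}$$

The *residue* of a point of $\mathbb Z_G$ will mean its $\mathbb Z_P$ component. An element of $\Sigma+\Sigma$ determines its unordered pair of indices.

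For $u\in\mathbb Z_M$, set $\theta(u)=2\pi\lambda u/M$ and $e_\xi(u)=e^{\mathrm i\xi\cdot\theta(u)}$. Define

$$x_{\omega,w}(u)=\frac1M\prod_{b\text{ active in }\omega}\psi_{b,w}(\theta(u)),\qquad y_{\omega\omega'}(v)=\frac1M\sum_{\xi\in F_\omega\cap F_{\omega'}}c_\omega(\xi)c_{\omega'}(\xi)e_\xi(v).\tag{15}$$

**Lemma 3. (The Data Do Not Depend on the Assignment)**
*For every $w$, we have $x_{\omega,w}*x_{\omega',w}=y_{\omega\omega'}$. Whether or not the formula is satisfiable, $y_{\omega\omega'}$ is a probability vector. Under it, $e_\xi$ has mean $c_\omega(\xi)c_{\omega'}(\xi)$ for $\xi\in F_\omega\cap F_{\omega'}$.*

*Proof.* Expanding the product gives

$$x_{\omega,w}=M^{-1}\sum_{\xi\in F_\omega}c_\omega(\xi)\chi_w(\xi)e_\xi.$$

By the choice of $\lambda$, distinct elements of $F_\omega\cup F_{\omega'}$ give distinct characters. Orthogonality and $\chi_w^2=1$ now yield the convolution identity, the means, and total mass one.

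For nonnegativity we use the matching argument of [18]. Each variable occurs in at most two of the active clauses of $\omega$ and $\omega'$, and each clause has three variables. By Hall's theorem, each of these clauses can be given its own variable. Some $w$ therefore satisfies them all. For this $w$, both factors are nonnegative by Lemma 2(a). □

Let $y^\circ$ be the law of $(\sigma(\omega)+\sigma(\omega'),v)$, where $\omega,\omega'$ are independent and uniform and $v\sim y_{\omega\omega'}$.

### *5.3. Data on the box*

Fix $\gamma\in(0,1)$, and put

$$R=G^{\lceil17/\gamma\rceil},\qquad\rho=4RG,\qquad N=L\rho.\tag{16}$$

Let $g$ be the $R$-fold convolution of the uniform law on $\{0,\dots,2G-1\}$. Both $g$ and $g*g$ are uniform modulo $G$ and supported in $[0,\rho)$.

Define a law $\bar y$ on $\mathcal M$ as follows. Draw $\omega,\omega',v$ as for $y^\circ$. Draw $j$ from $g*g$, conditioned to equal $(\sigma(\omega)+\sigma(\omega'),v)$ in $\mathbb Z_G$. Output

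$$\rho(\operatorname{pos}\omega+\operatorname{pos}\omega')+(j,0,\dots,0).\tag{17}$$

Reducing the first coordinate modulo $G$ is a homomorphism $\mathbb Z^d\to\mathbb Z_G$ that sends $\bar y$ to $y^\circ$.

Our data are a rational probability vector $y$ with $\|y-\bar y\|_1\le2^{-R}$. They can be computed from the formula in time polynomial in $N$, with $O(N)$ bits per entry.

**Lemma 4. (Satisfiable Formulas Give Almost Exact Data)**
*For fixed $d,\kappa,\gamma$ and large $B$, if the formula is satisfiable, then $I^*(y)\le\exp(-N^{1-\gamma})$.*

*Proof.* For a probability vector $f$ on $\mathbb Z_G$, viewed as a periodic function, $Ggf$ is a probability vector on $\mathbb Z$. Its Fourier transform is

$$\sum_{j=0}^{G-1}\hat f(j)\,\hat g(\vartheta-2\pi j/G).$$

At distance at least $\pi/G$ from $2\pi\mathbb Z$, we have $|\hat g|\le(2G\sin(\pi/2G))^{-R}\le2^{-R}$. In a product of two such sums, every term with $j\ne j'$ therefore has modulus at most $2^{-R}$. The terms with $j=j'$ form the transform of $G(g*g)(f*f')$. Fourier inversion gives

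$$\|(Ggf)*(Ggf')-G(g*g)(f*f')\|_1\le\rho G^22^{-R}.$$

Let $w$ satisfy the formula, and take $f_\omega=\delta_{\sigma(\omega)}\otimes x_{\omega,w}$. Place $Ggf_\omega$ along the first axis, translate it by $\rho\operatorname{pos}\omega$, and average over $\omega$. By Lemmas 2(a) and 3, this gives a probability vector $x$ on $\mathcal N$ with $\|y-x*x\|_1\le2\rho G^22^{-R}$. Repairing $x$ by (5) yields

$$I^*(y)\le2\big(2^{d+2}\rho G^22^{-R}\big)^{1/2}.$$

By (16), this is eventually smaller than $\exp(-N^{1-\gamma})$. □

## 6. Properties of the hard data

Throughout this section, the formula is far from satisfiable. We take

$$\ell=t+q,\qquad q=\lceil\sqrt{KB}\,\rceil,\tag{18}$$

where $t$ and $K$ are constants unrelated to Section 3. We first consider estimates that respect the index structure but are otherwise arbitrary.

**Lemma 5. (Indexed Estimates Miss the Data)**
*For every $\delta>0$ there are $t,K$ such that the following holds for large $B$. Given any two families $(z_\omega)$ and $(z'_\omega)$ of probability vectors on $\mathbb Z_M$, there is $E\subset\mathbb Z_G$ with*

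$$y^\circ(E)\le\delta,\qquad\Pr\big[(\sigma(\omega)+\sigma(\omega'),u+u')\notin E\big]\le\delta.$$

*Here $(\omega,u)$ and $(\omega',u')$ are independent, the indices are uniform, $u\sim z_\omega$ and $u'\sim z'_{\omega'}$.*

*Proof.* Implicit constants in this proof are absolute. We may assume $q\ge t^2$.

*Step 1: conditioning.* Permute the list of $\omega$ uniformly at random, obtaining $b_1,\dots,b_\ell$. For each $j$ and $\xi\in F_{b_j}$, draw $\zeta_j(\xi)\in\{\pm1\pm\mathrm i\}$ with mean $e_\xi(u)$. Make these draws independently given $\omega$, $u$ and the permutation.

The variables $X_j=(b_j,\zeta_j)$ are exchangeable, and the $b_j$ are independent and uniform. Given $b_j$, the vector $\zeta_j$ takes at most $A=4^{\max|F_b|}$ values.

Let $h_s=(X_1,\dots,X_s)$, and put

$$\mathsf H_s=H(\zeta_{s+1}\mid b_{s+1},h_s)\in[0,\ln A],\qquad\mathsf I_s=\mathrm{MI}(b_{s+1};h_s).$$

Independence of the blocks and exchangeability give, for $s\le t$,

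$$q\,\mathsf I_s\le\mathrm{MI}(b_{s+1},\dots,b_\ell;h_s)\le t\ln A.\tag{19}$$

For a value $h$ of $h_s$, define a profile $p^h$ by letting $p_b^h$ be the law of the angles of $b$ in $\theta(u)$, given $h$ and $b_{s+1}=b$. On null events, choose it arbitrarily. Let $\Pi_h$ be the law of $(b,\zeta)$ when $b$ is uniform and $\zeta$ is drawn as above from angles with law $p_b^h$. Let $W_h$ be the conditional law of $(X_{s+1},X_{s+2})$.

We have $H(X_{s+1}\mid h_s)=\ln B-\mathsf I_s+\mathsf H_s$. The mean of $-\ln\Pi_{h_s}(X_j)$ is $\ln B+\mathsf H_s$ for every $j>s$. Therefore

$$\mathbb E\,I(W_h\|\Pi_h\otimes\Pi_h)=\mathsf H_s-\mathsf H_{s+1}+\mathsf I_s+\mathsf I_{s+1}.$$

By (19), the average of this quantity over $0\le s<t$ is at most $3t^{-1}\ln A$. Using Pinsker's inequality, fix $s<t$ with

$$\mathbb E\|W_h-\Pi_h\otimes\Pi_h\|_1=O(t^{-1/2}).\tag{20}$$

Do the same independently for the second family, marking its objects with primes.

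*Step 2: a statistic.* For each pair $h,h'$, choose unit complex numbers $a_{hh'}(b,b',\xi)$ that rotate each difference in (12), for the profiles $p^h$ and $p'^{h'}$, onto the nonnegative real axis. Define

$$T=\frac B{q^2}\sum_{j,j'>t}U_{jj'},\qquad U_{jj'}=\sum_{0\ne\xi\in F_{b_j}\cap F_{b'_{j'}}}a_{hh'}(b_j,b'_{j'},\xi)\big[e_\xi(v)-c_{b_j}(\xi)c_{b'_{j'}}(\xi)\big].\tag{21}$$

Each $U_{jj'}$ is $O(1)$ and vanishes unless its two blocks meet.

*Step 3: $T$ is large when $v=u+u'$.* Let $V(X_j,X'_{j'})$ be $U_{jj'}$ with $e_\xi(v)$ replaced by $\zeta_j(\xi)\zeta'_{j'}(\xi)$. It too is $O(1)$ and vanishes unless the blocks meet. By construction and Lemma 2(b),

$$\mathcal D:=B\int V\,d\Pi_h\,d\Pi'_{h'}=\operatorname{err}(p^h,p'^{h'}),\qquad\eta\le\mathcal D=O(1).$$

The draws $\zeta_j$ with $j>t$ are conditionally independent of one another and of $h$. Hence

$$\mathbb E[T\mid h,h']=B\int V(X_1,X_1')\,dW_h\,dW'_{h'},$$

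where $(X_1,X_2)$ and $(X_1',X_2')$ now denote integration variables. Similarly, the terms $U_{jj'}\overline{U_{kk'}}$ with $j\ne k$ and $j'\ne k'$ contribute

$$(1-1/q)^2B^2\int V(X_1,X_1')\,\overline{V(X_2,X_2')}\,dW_h\,dW'_{h'}$$

to $\mathbb E[|T|^2\mid h,h']$.

In both integrals, first replace $W_h$ by $\Pi_h\otimes\Pi_h$, and then replace $W'_{h'}$ by $\Pi'_{h'}\otimes\Pi'_{h'}$. To bound the errors, bound $|V|$ by a constant times the indicator that its blocks meet. In each replacement, the two blocks of the other factor are independent and uniform. In the first this holds after averaging over $h'$, which is independent of $h$. In the second it holds by construction.

A given block meets a uniform block with probability at most $\Delta/B$. This cancels the factors $B$ and $B^2$. By (20), each replacement has mean absolute error $O(t^{-1/2})$.

The remaining terms of $\mathbb E|T|^2$, those with $j=k$ or $j'=k'$, total

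$$O\Big(\frac{B^2}{q^4}\Big[\frac{q^2}B+\frac{q^3}{B^2}\Big]\Big)=O(K^{-1}+q^{-1}).$$

Expanding the square gives $\mathbb E|T-\mathcal D|^2=O(t^{-1/2}+K^{-1}+q^{-1})$. Consequently,

$$\Pr[\,|T|\le\eta/2\,]=O(t^{-1/2}+K^{-1}+q^{-1}).\tag{22}$$

*Step 4: $T$ is small when $v\sim y_{\omega\omega'}$.* Fix the two permutations. Call $(\omega,\omega')$ *simple* if none of its $2\ell$ entries meets two others. This fails with probability $O(\ell^3/B^2)$, which tends to zero.

Fix a simple pair and values $h,h'$. Entries $b_j$ and $b'_{j'}$ that meet are both active, and different meeting pairs use disjoint variables. By Lemma 3 and the product form of $c_\omega$, the $U_{jj'}$ have mean zero and are uncorrelated. Thus $\mathbb E|T|^2$ is $O(B^2/q^4)$ times the number of meeting pairs with $j,j'>t$. That number has mean at most $q^2\Delta/B$.

At most $A^{2t}$ values of $(h,h')$ agree with the two permuted lists. Let $E$ consist of all points $(\sigma(\omega)+\sigma(\omega'),v)$ for which one of these values gives $|T|>\eta/2$. A residue determines $(\omega,\omega')$ up to order. Chebyshev's inequality therefore gives

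$$y^\circ(E)=O(A^{2t}/K+\ell^3/B^2).\tag{23}$$

Choose $t$ large, then $K$ large, and then $B$ large, so that (22) and (23) are at most $\delta$. Bound (23) holds for every pair of permutations, and (22) holds on average over them. Some pair satisfies both. □

The next lemma removes all assumptions on the estimate. It shows that an estimate can reach the data, up to a small error, only by adding a spike to a diffuse part.

**Lemma 6. (Only Spikes Help)**
*For every $0<\delta<1/2$ there are $t,K$ such that the following holds for large $B$. Let $z$ be any probability vector on $\mathbb Z_G$, with residue marginal $\pi$. Call a residue $a$, and every point having that residue, heavy if $\pi(a)\ge\delta^4/4$, and light otherwise. There is $E\subset\mathbb Z_G$ with $y^\circ(E)\le\delta$ such that:*

*(a) the sum of any two heavy points lies in $E$;*

*(b) for each residue $b$, there is at most one heavy residue $a$ such that some point of residue $a+b$ lies outside $E$;*

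*(c) under $z\otimes z$, the probability that both points are light and their sum lies outside $E$ is at most $2\delta$.*

*Proof.* For $a=\sigma(\omega)+\sigma(\omega')$, let $\langle a\rangle\in\mathbb Z^\Omega$ be the multiplicity vector of $\{\omega,\omega'\}$. By the choice of $\sigma$, for elements of $\Sigma+\Sigma$,

$$a_1+a_2=a_3+a_4\quad\Longrightarrow\quad\langle a_1\rangle+\langle a_2\rangle=\langle a_3\rangle+\langle a_4\rangle.\tag{24}$$

First put into $E$ all points whose residue is outside $\Sigma+\Sigma$. These have $y^\circ$-mass zero. Next add all points whose residue is a sum of two heavy residues. Each such residue has mass at most $2/|\Omega|$.

For distinct heavy $a,a'$, also add all points whose residue $s$ satisfies $s,\,s+a'-a\in\Sigma+\Sigma$. By (24), the vector $\langle s+a'-a\rangle-\langle s\rangle$ does not depend on $s$. It is nonzero with coordinate sum zero, so it has a negative coordinate. All these residues $s$ therefore involve one fixed index, and their mass is at most $2/|\Omega|$.

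Now (a) and (b) hold. There are at most $4\delta^{-4}$ heavy residues, so the mass added so far is at most $\delta/3$ for large $B$.

For (c), let $\mathcal G$ be any set of ordered pairs of light residues with sums in $\Sigma+\Sigma$, and suppose $(\pi\otimes\pi)(\mathcal G)\ge\delta$. Draw $a,a',b,b'$ independently from $\pi$. Two applications of the Cauchy–Schwarz inequality show that $(a,b)$, $(a,b')$, $(a',b)$ and $(a',b')$ all lie in $\mathcal G$ with probability at least $\delta^4$. Since the residues are light, requiring also $a\ne a'$ and $b\ne b'$ leaves probability at least $\delta^4/2$. Fix $(a,b)$ for which the conditional probability is at least this large.

For any such configuration, (24) gives

$$\langle a+b\rangle+\langle a'+b'\rangle=\langle a+b'\rangle+\langle a'+b\rangle.$$

The vector $\langle a+b\rangle$ equals neither term on the right. Its two indices can therefore be named $\omega_1,\omega_2$ so that $\omega_1$ occurs in $a+b'$ and $\omega_2$ occurs in $a'+b$. With $\tau=a-\sigma(\omega_1)$, it follows that

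$$(a',b')\in(\Sigma+\tau)\times(\Sigma-\tau).$$

There are at most two choices of $\tau$. Hence one such rectangle contains a part of $\mathcal G$ of mass at least $\delta^4/4$.

Remove rectangles successively. We obtain at most $4\delta^{-4}$ shifts $\tau$ whose rectangles cover all light pairs with sum in $\Sigma+\Sigma$, except for mass at most $\delta$.

Put $\Lambda=48\delta^{-5}$. Call $\omega$ *overweight* if $\pi(\sigma(\omega)\pm\tau)>\Lambda/|\Omega|$ for one of these shifts and either sign. At most a fraction $8\delta^{-4}/\Lambda=\delta/6$ of the indices are overweight. Add to $E$ all points whose residue involves such an index. This costs mass at most $\delta/3$.

For each shift $\tau$, apply Lemma 5 with parameter $\delta^5/(12\Lambda^2)$. Use as the two families the conditional laws of $z$ over the residues $\sigma(\omega)+\tau$ and $\sigma(\omega)-\tau$, chosen arbitrarily over residues of mass zero. Add the resulting sets to $E$, at a total cost of at most $\delta/3$.

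On each rectangle, away from overweight indices, $z\otimes z$ is at most $\Lambda^2$ times the law in Lemma 5. The rectangles therefore contribute at most $\delta/3$ to the event in (c). The uncovered pairs contribute at most $\delta$. □

The positions were chosen so that a single spike cannot reach much of the data.

**Lemma 7. (Spread of the Data)**
*Every cube of side $(L+1)\rho$ has $\bar y$-mass at most $(1/2+1/\kappa)^d$.*

*Proof.* By (17), it suffices to show that the sum of two independent uniform elements of $\mathcal P$ lies in any given interval $[a,a+L+2]$ with probability at most $1/2+1/\kappa$.

Let $U,U'$ be independent and uniform on $\{4,\dots,4^\kappa\}$. The law of the sum is a mixture of the laws of $U+U'$, $L+U-U'$ and $2L-U-U'$, with weights $1/4$, $1/2$ and $1/4$. The interval cannot contain values of both the first and third kinds. By reflection, assume that it contains none of the third kind. Its probability is then at most

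$$\tfrac14\Pr[U+U'\ge a]+\tfrac12\Pr[U-U'\le a+2].\tag{25}$$

If $U>U'$ and $U\ge2a$, then $U\ge16$ and $U-U'\ge3U/4>a+2$. On the other hand, $U+U'\ge a$ implies $\max(U,U')\ge a/2$. The interval $[a/2,2a)$ contains at most one power of four, and $\Pr[U=U']=1/\kappa$. Hence

$$\Pr[U-U'>a+2]\ge\tfrac12\big(\Pr[U+U'\ge a]-3/\kappa\big).$$

Substituting into (25) gives the bound $1/2+3/(4\kappa)$. □

## 7. Lower bounds and the noise threshold

**Theorem 2. (The Full Range of the Divergence Is Hard)**
*Assume ETH. There is an absolute constant $c$ such that, for all fixed $d\ge1$ and $\varepsilon,\gamma\in(0,1)$, no algorithm running in time $N^{\ln N/(\ln\ln N)^c}$ distinguishes*

$$I^*(y)\le\exp(-N^{1-\gamma})\qquad\text{from}\qquad I^*(y)\ge(d+1)\ln2-\varepsilon.$$

*Proof.* Fix a large $\kappa$ and a small $\delta$, depending only on $d$ and $\varepsilon$. Take $t,K$ from Lemma 6, and construct $y$ with $\ell$ given by (18). Lemma 4 handles satisfiable formulas.

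Suppose the formula is far from satisfiable, and let $x$ attain $I^*(y)$. Apply Lemma 6 to the image of $x$ in $\mathbb Z_G$. Call points of $\mathcal N$ heavy or light according to their images. Let $E'\subset\mathcal M$ consist of the points that map into $E$ or lie outside the support of $\bar y$. For large $B$, we have $2^{-R}\le\delta$ and hence $y(E')\le2\delta$.

Consider the symmetric law

$$Q(n,n')=x(n)x(n')\frac{y(n+n')}{(x*x)(n+n')},$$

and let $Q_1$ be its marginal. Under $Q$, the sum has law $y$. Moreover,

$$I(Q\|Q_1\otimes Q_1)\le I(Q\|x\otimes x)=I^*(y)\le(d+1)\ln2.\tag{26}$$

Let $\mathcal R$ be the set of pairs with one heavy point, one light point, and sum outside $E'$. Parts (a) and (c) of Lemma 6, together with (4) and (26), give

$$Q(\mathcal R)\ge1-\delta',\qquad\delta'=2\delta+\frac{(d+2)\ln2}{\ln(1/(2\delta))}.$$

In particular, $Q_1(\text{light})\le(1+\delta')/2$.

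Fix a light point $n'$, and let $\mathcal A=\{n:(n,n')\in\mathcal R\}$. By Lemma 6(b), all points of $\mathcal A$ have the same residue. The sums $n+n'$ therefore involve one pair of indices. By (17), they lie in one segment of length $\rho$. Hence $\mathcal A+\mathcal N$ lies in a cube of side $(L+1)\rho$.

If either member of a pair belongs to $\mathcal A$, their sum belongs to this cube. Both belong to $\mathcal A$ with $Q$-probability at most $\delta'$, since both would then be heavy. Lemma 7 gives

$$2Q_1(\mathcal A)\le(1/2+1/\kappa)^d+\delta+\delta'.$$

Averaging over the light point and counting both orders,

$$(Q_1\otimes Q_1)(\mathcal R)\le\frac{1+\delta'}2\Big[\Big(\frac12+\frac1\kappa\Big)^d+\delta+\delta'\Big].$$

The right-hand side tends to $2^{-d-1}$ as $\kappa\to\infty$ and $\delta\to0$, while $Q(\mathcal R)$ tends to one. By (4) and (26), our constants can be chosen so that $I^*(y)\ge(d+1)\ln2-\varepsilon$.

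It remains to count time. If the original formula has $e$ clauses, then $e\le B=O(e(\ln e)^{c_0})$. By (14), (16) and (18), $\ln N=\Theta(\sqrt B\ln B)$. The construction takes time $2^{o(e)}$. For $c=c_0+3$, the proposed algorithm takes time

$$\exp\big(O(B(\ln B)^{2-c})\big)=2^{o(e)}.$$

This contradicts ETH. □

**Corollary.** *Under ETH, and with the same fixed parameters, no algorithm with this running time finds an estimate of divergence at most $(d+1)\ln2-\varepsilon$ for all data satisfying $I^*(y)\le\exp(-N^{1-\gamma})$.*

Indeed, evaluating the divergence of its output would solve the problem of Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. The corollary covers every deterministic polynomial-time implementation of (3), whatever its initialization or restart rule.

**Theorem 3. (NP-Hardness)**
*For fixed $d\ge1$ and $\gamma\in(0,1)$, it is NP-hard to distinguish $I^*(y)\le\exp(-N^{1-\gamma})$ from $I^*(y)\ge N^{-\gamma}$.*

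*Proof.* Take $\ell=\kappa=1$, so that the construction runs in polynomial time. Lemma 4 again handles satisfiable formulas. Let the formula be far from satisfiable and $B$ be large. Suppose that a probability vector $z$ on $\mathbb Z_G$ satisfies $\|y^\circ-z*z\|_1\le P^{-8}$.

Let $\mathcal H$ be the set of residues of $z$-mass above $P^{-4}$. It has mass at least $1-P^{-3}$, and $\mathcal H+\mathcal H\subset\Sigma+\Sigma$. It is not a singleton, because each residue has $y^\circ$-mass at most $2/|\Omega|$.

For distinct $a,b\in\mathcal H$, relation (24) gives $\langle2a\rangle+\langle2b\rangle=2\langle a+b\rangle$. If $\langle2a\rangle$ involved two different indices, parity would force $\langle2b\rangle=\langle2a\rangle$, and hence $a=b$. Thus $2a=2\sigma(\omega)$ for some $\omega$, and so $\mathcal H\subset\Sigma$.

Restricting $z$ to residues in $\Sigma$ changes $z*z$ by at most $2P^{-3}$ in $\ell_1$. Let $z_\omega$ be the conditional law over $\sigma(\omega)$. Each residue in $\Sigma+\Sigma$ has $y^\circ$-mass at least $P^{-2}$. Normalizing over each such residue gives

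$$\|z_\omega*z_{\omega'}-y_{\omega\omega'}\|_1\le6/P\quad\text{for all }\omega,\omega'.$$

Fix a position, so that indices correspond to blocks. The laws of $\theta(u)$, for $u\sim z_\omega$, define a profile $p$. By Lemma 3, $\operatorname{err}(p,p)=O(1/P)$, contradicting Lemma 2(b).

Hence $\|y-x*x\|_1\ge P^{-8}-2^{-R}\ge G^{-8}/2$ for every probability vector $x$. Pinsker's inequality and (16) give $I^*(y)\ge G^{-16}/8\ge N^{-\gamma}$. □

The last result shows that the exponent $1-\gamma$ in these theorems cannot be raised above one.

**Theorem 4. (Smaller Noise Is Easy)**
*Fix $d\ge1$ and $\gamma\in(0,1)$. There is a polynomial-time algorithm with the following property for large $N$. If $I(y\|x*x)\le\exp(-N^{1+\gamma})$ for some probability vector $x$ on $\mathcal N$, then its output satisfies*

$$\|\hat x-x\|_1\le e^{-N},\qquad I(y\|\hat x*\hat x)\le e^{-N}.$$

*Proof.* Pinsker's inequality gives $\|y-x*x\|_1\le\delta:=\sqrt2\exp(-N^{1+\gamma}/2)$. Let $X$ and $Y$ be the generating polynomials of $x$ and $y$. Consider the grid

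$$\{1-j/(2dN^2):0\le j<N\}^d.$$

On it, every monomial with exponent in $\mathcal N$ is at least $1/2$. Hence $X\ge1/2$, and

$$|\sqrt Y-X|=\frac{|Y-X^2|}{\sqrt Y+X}\le2\delta.$$

Compute $\sqrt Y$ on the grid to $N^2$ binary digits and interpolate. The coefficients of each Lagrange basis polynomial have $\ell_1$ norm at most $(4dN^2)^{dN}$. The interpolated coefficients are therefore within $\delta N^{O(N)}$ of $x$ in $\ell_1$.

Take their positive part, repair it by (5) with $f=y$, and normalize. Both the distance to $x$ and the divergence are then at most $\delta^{1/2}N^{O(N)}$, which is eventually below $e^{-N}$. □

## 8. Conclusions

The deautoconvolution problem of [1] can be solved globally, to any fixed accuracy, by a multiplicative iteration in quasi-polynomial time. Under ETH, the exponent of this running time is optimal up to a power of $\ln\ln N$. For two-dimensional images, a trivial estimate always achieves divergence at most $\ln8$. Under ETH, no polynomial-time method can guarantee a smaller constant, even when a fit with divergence at most $\exp(-N^{1-\gamma})$ is known to exist.

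These are worst-case statements, and the hard data are specially constructed. They are consistent with the good reconstructions reported in [1]. They show that, unless ETH fails, any general guarantee of efficient and noise-robust reconstruction must use properties of the image beyond nonnegativity and support in a box.

The lifted algorithm is too large to be practical in its present form, and we have not determined the best dependence of its running time on $\varepsilon$.

## References

[1] Choi K and Lanterman A D 2005 An iterative deautoconvolution algorithm for nonnegative functions *Inverse Problems* **21** 981–995

[2] Finesso L and Spreij P 2021 The inverse problem of positive autoconvolution, arXiv:2111.14430

[3] Csiszár I and Tusnády G 1984 Information geometry and alternating minimization procedures *Statist. Decisions* Suppl. **1** 205–237

[4] Bausch J and Cubitt T 2016 The complexity of divisibility *Linear Algebra Appl.* **504** 64–107

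[5] Abboud A, Fischer N, Safier R and Wallheimer N 2024 Recognizing sumsets is NP-complete, arXiv:2410.18661

[6] Raghavendra P and Tan N 2012 Approximating CSPs with global cardinality constraints using SDP hierarchies *Proc. ACM-SIAM Symp. on Discrete Algorithms*

[7] Brandão F G S L and Harrow A W 2013 Quantum de Finetti theorems under local measurements with applications *Proc. ACM Symp. on Theory of Computing*

[8] Berta M, Borderi F, Fawzi O and Scholz V B 2018 Semidefinite programming hierarchies for quantum error correction, arXiv:1810.12197

[9] Cover T M 1984 An algorithm for maximizing expected log investment return *IEEE Trans. Inf. Theory* **30** 369–373

[10] Aaronson S, Impagliazzo R and Moshkovitz D 2014 AM with multiple Merlins, arXiv:1401.6848

[11] Manurangsi P and Raghavendra P 2017 A birthday repetition theorem and complexity of approximating dense CSPs *Proc. Int. Colloq. on Automata, Languages and Programming*

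[12] Barnett A, Epstein C L, Greengard L and Magland J 2018 Geometry of the phase retrieval problem, arXiv:1808.10747

[13] Halevi S, Ishai Y, Kushilevitz E and Rabin T 2023 Additive randomized encodings and their applications *Proc. CRYPTO 2023*

[14] Impagliazzo R, Paturi R and Zane F 2001 Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63** 512–530

[15] Cover T M and Thomas J A 1991 *Elements of Information Theory* (New York: Wiley)

[16] Dinur I 2007 The PCP theorem by gap amplification *J. ACM* **54** article 12

[17] Papadimitriou C H and Yannakakis M 1991 Optimization, approximation, and complexity classes *J. Comput. Syst. Sci.* **43** 425–440

[18] Tovey C A 1984 A simplified NP-complete satisfiability problem *Discrete Appl. Math.* **8** 85–89
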